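# A linear lower bound on the number of subproblems that randomized methods need to identify the active bounds of a quadratic program

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strictly convex quadratic programs with $n$ nonnegative variables, and methods that have access to the Hessian only through the exact solution of subproblems. A subproblem may contain any additional convex quadratic term, any number of linear equations, and up to $\theta n$ linear inequalities, where $\theta<1$ is fixed. This covers the Newton systems of active set and interior point methods. We prove that every such method, even if randomized, needs $\Omega(n)$ subproblems in the worst case to find the exact solution, or just to classify correctly more than 60% of the bounds. Since $n$ subproblems always suffice, the order is optimal. The bound holds in every neighborhood of every positive definite matrix, for problems that satisfy strict complementarity. For small neighborhoods we also determine, up to constants, the number of subproblems needed for any given accuracy. The linear bound concerns exact or exponentially accurate solutions; it is not a bound for moderate accuracy.

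## 1. Introduction

Our subject is the bound constrained problem

$$
\min\ \tfrac12 x^THx+g^Tx\qquad\text{s.t.}\quad x\ge 0, \tag{1}
$$

where $g\in\mathbb R^n$ and $H$ is symmetric and positive definite. Its solution $x^*$ and its multiplier $s^*$ are the only vectors such that

$$
s^*=Hx^*+g,\qquad x^*\ge0,\qquad s^*\ge0,\qquad (x^*)^Ts^*=0 .
$$

The *active set* is $\mathcal L_0(x^*)=\{i:x^*_i=0\}$. Once it is known, one linear system gives $x^*$.

Many methods for large problems are built on this observation. Di Pillo, Liuzzi and Lucidi [7] estimate the active bounds by multiplier functions and solve one linear system per iteration in the remaining variables. An exact merit function makes their method globally convergent, and under strict complementarity the estimate is eventually correct; see also [10, 11, 13]. Such results do not say how long one has to wait. We ask whether some choice of estimates, merit functions and subproblems, possibly a random one, can guarantee a wait that is short compared with $n$.

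To cover all these choices at once, we count the subproblems and regard all other work as free.

**Definition 1 (Query).** *A query of order $p$ is a closed proper convex function of the form*

$$
\psi(z)=\begin{cases}\tfrac12z^TDz+c^Tz+\chi(Cz),& z\in\mathcal A,\\ +\infty,& z\notin\mathcal A,\end{cases}
$$

*where $D$ is positive semidefinite, $\mathcal A$ is an affine set, $C$ is a $p\times n$ matrix, and $\chi$ is closed and convex. Its answer is the pair $(z,Hz)$, where $z$ minimizes $\frac12z^THz+\psi(z)$.*

Queries of order zero include:

- a product $Hv$;
- a linear system with a principal submatrix of $H$;
- a system with matrix $H+D$, as in interior point and proximal methods;
- the KKT system of a quadratic program with Hessian $H$ and linear equality constraints.

A query of order $p$ can also retain any $p$ of the bounds, as working set and decomposition methods do.

**Definition 2 (Algorithm).** *An algorithm receives $g$, makes queries, and returns a point and an estimate of the active set. Each query and the output are measurable functions of $g$, of the previous answers, and of a random seed.*

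Our main result, Theorem 5.1, is the following. Let $I\preceq H_0\preceq\kappa I$ and $0<\delta\le1/2$, and suppose the algorithm knows that $\|H-H_0\|\le\delta$. Let $\gamma=1-p/n>0$ and $T+1\le10^{-4}\gamma^2n$. On a suitable random problem, with probability at least $4/5$, an algorithm that makes $T$ queries of order $p$ misclassifies at least 40% of the bounds and has relative error larger than

$$
\left(\frac{\delta}{n\kappa}\right)^{14000\,(T+1)/\gamma}.
$$

Thus, even when 99% of the bounds are treated exactly in every subproblem, the active set cannot be found much faster than by reading the $n$ columns of $H$.

Earlier lower bounds are mainly of two kinds. Some concern particular methods: pivoting methods [12], a globalized Newton-min method [8], and families of interior point methods [2, 18]. Others concern all algorithms that access a matrix through products with vectors [4, 6, 15, 17]. The problems used there are unconstrained, and one query in the sense of Definition 1 solves them. We know of no published bound that is linear in $n$ for all randomized methods based on linear systems.

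The proof borrows several standard devices. Choosing the linear term to fit a prescribed solution goes back to [16]. Conditioning a random matrix on the answers is used in [4]. The determinants that appear when the answers solve equations are those of the Kac–Rice formula [3]. We also use a net argument [19] and a determinant potential familiar from online learning [1]. The new point is that a generic Hessian hides the small components of the solution behind the large ones, and that a query uncovers only $O(1/\gamma)$ components on average.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the coordinate vectors of $\mathbb R^n$. The linear map $F_H:\mathbb R^{2n}\to\mathbb R^n$ is defined by $F_H(x,s)=s-Hx$.

Section 2 introduces the random problem. Section 3 describes the information carried by the answers, and Section 4 connects it with the active set. Section 5 gives the overall lower bound. Three technical proofs are in the appendices.

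## 2. A random bound constrained problem

In Sections 2–4 and in the appendices the following assumption is in force.

**Assumption 1.** *We have $I\preceq H_0\preceq\kappa I$, $0<\delta\le1/2$, $0\le p<n$ and $\gamma^2n\ge10^4$, where $\gamma=1-p/n$.*

We set

$$
N=n\kappa/\delta,\qquad \beta=N^{-5},\qquad \alpha=N^{-20},\qquad \rho=N^{-36},\qquad K=\lfloor\gamma n/10\rfloor .
$$

Note that $N\ge2n\ge2\cdot10^4$ and $N\ge6\kappa\sqrt n$.

### 2.1. The data

Let $\mathcal B$ be the set of symmetric matrices whose entries differ from those of $H_0$ by at most $\delta/n$. Every $H\in\mathcal B$ satisfies

$$
\|H-H_0\|\le\delta,\qquad H\succeq\tfrac12I,\qquad \|F_H\|\le1+\|H\|\le3\kappa\le N .
$$

We call $(e_i,0)$ and $(0,e_i)$ the two *labels* of variable $i$. The $2n$ labels form an orthonormal basis of $\mathbb R^{2n}$. Draw independently:

- a matrix $H$, uniformly in $\mathcal B$;
- a sequence $\omega=(\omega_1,\dots,\omega_n)$, uniformly among the $2^nn!$ sequences that contain one label of each variable;
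- numbers $m_j$, uniformly in $[\rho^j,2\rho^j]$, for $j=1,\dots,n$.

Then define

$$
\xi=(x^*,s^*)=\sum_{j=1}^nm_j\omega_j,\qquad g=F_H\xi=M_\omega(H)\,m, \tag{2}
$$

where $M_\omega(H)$ is the matrix with columns $F_H\omega_1,\dots,F_H\omega_n$.

### 2.2. Properties of the data

**Proposition 2.1.** (i) *The vector $x^*$ in (2) solves Problem (1), with multiplier $s^*$. Strict complementarity holds, and $\|x^*\|<1$.*

(ii) *The pair $(g,H)$ determines $\omega$ and $m$. On the set $\mathcal S$ of its possible values it has a density proportional to $1/|\det M_\omega(H)|$.*

**Proof.** Point (i) is immediate from (2). The pair $(g,H)$ determines $\xi$, and $\xi$ determines $\omega$ and $m$ because the intervals $[\rho^j,2\rho^j]$ are disjoint. For fixed $\omega$, the map $(m,H)\mapsto(g,H)$ has Jacobian $|\det M_\omega(H)|$. This is a principal minor of $H$, hence positive. □

We say that a matrix $H$ is *$\beta$-spread* if, for every unit vector $z$, at least $n/4$ indices $i$ satisfy $\max\{|z_i|,|(Hz)_i|\}\ge\beta$.

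**Proposition 2.2.** *The random matrix $H$ is $\beta$-spread with probability at least $1-2^{-n}$.*

**Proof.** See Appendix A. □

## 3. The information carried by the answers

### 3.1. Two properties of a query

**Proposition 3.1.** *Fix a query of order $p$. Let $z$ and $z'$ be its minimizers for two positive definite matrices $H$ and $H'$.*

(i) *The pair $(z,Hz)$ lies in an affine set $\mathcal M\subseteq\mathbb R^{2n}$ of dimension at most $n+p$ that depends only on the query.*

(ii) *If $H$ and $H'$ agree on a subspace $V$, then*

$$
\lambda_{\min}(H')\,\|z-z'\|\le\|H-H'\|\operatorname{dist}(z,V).
$$

**Proof.** Point (i). Let $\mathcal K=(\mathcal A-\mathcal A)\cap\ker C$. The objective of the subproblem is quadratic on $z+\mathcal K$, so $Hz+Dz+c\in\mathcal K^\perp$. Take

$$
\mathcal M=\{(z,y):\ z\in\mathcal A,\ y+Dz+c\in\mathcal K^\perp\}.
$$

Its dimension is $\dim\mathcal A+n-\dim\mathcal K\le n+p$.

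Point (ii). We have $-Hz\in\partial\psi(z)$ and $-H'z'\in\partial\psi(z')$. Monotonicity of $\partial\psi$ gives

$$
(z-z')^TH'(z-z')\le(z-z')^T(H'-H)z .
$$

The claim follows because $H'-H$ vanishes on $V$. □

Until the end of Section 4 we fix a deterministic algorithm that makes exactly $T$ queries of order $p$, where $1\le T\le K$. Let $(z_t,Hz_t)$ be the $t$-th answer, and let $\mathcal M_t$ be the affine set of the $t$-th query. Put $V_0=\{0\}$ and

$$
V_t=\operatorname{span}\{z_1,\dots,z_t\},\qquad \Lambda_t=\{H'\text{ symmetric}:\ H'z=Hz\text{ for all }z\in V_t\}.
$$

By point (ii), all positive definite matrices in $\Lambda_t$ produce the same first $t$ answers. If the next minimizer lies in $V_t$ for one of these matrices, then the next answer is the same for all of them. The algorithm can detect this case, compute that answer itself, and ask instead for a product $Hv$ with $v\notin V_t$. We therefore assume that $\dim V_t=t$ for every $t$.

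### 3.2. The conditional law of the Hessian

The vector $z_t$ depends on the unknown part of $H$. For this reason, conditioning on the answers does more than restrict $H$ to $\Lambda_t$. The next proposition controls the additional effect.

**Proposition 3.2.** *Given $g$ and the first $t$ answers, $H$ has a density with respect to Lebesgue measure on $\Lambda_t$, proportional to*

$$
\mathbf 1_{\mathcal S}(g,H)\,\frac{\Theta_t(H)}{|\det M_\omega(H)|}.
$$

*Here $\omega$ is determined by $(g,H)$, and $\Theta_t$ is a positive function on $\Lambda_t\cap\mathcal B$ such that*

$$
|\log\Theta_t(H)-\log\Theta_t(H')|\le2nt\,\|H-H'\| .
$$

**Proof.** See Appendix B. □

### 3.3. A procedure for disclosing labels

We now define indices $k_t$ such that, after $t$ queries, the labels beyond position $k_t$ are still essentially unknown. Two things are needed for this. The solution must stay away from $V_t$. Moreover, the answers imply the $t$ exact equations

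$$
z_r^Ts^*-(Hz_r)^Tx^*=z_r^Tg,\qquad r=1,\dots,t,
$$

and the first $k_t$ components of $m$ must be able to absorb them.

Let $Z_t$ be the $n\times t$ matrix obtained from $z_1,\dots,z_t$ by Gram–Schmidt orthonormalization. Let $\Phi_{t,j}$ be the $j\times t$ matrix with rows $(F_H\omega_i)^TZ_t$, $i\le j$. For $t\ge1$ put

$$
\mu_{t,j}=\min_{\|a\|=1}\|\Phi_{t,j}a\| .
$$

These quantities depend only on the first $t$ answers and on $\omega_1,\dots,\omega_j$.

Let $\mathcal W_{t,j}\subseteq\mathbb R^{2n}$ be the linear span of $\mathcal M_t$, the first $t-1$ answers, the vector $(0,g)$, and the labels $\omega_1,\dots,\omega_{j-1}$. We say that *$j$ escapes query $t$* if

$$
\operatorname{dist}(\omega_j,\mathcal W_{t,j})\ge n^{-1/2}.
$$

> **Disclosure Procedure**
>
> **Data.** A threshold $\eta$, uniform in $[N^{-12},2N^{-12}]$ and independent of everything else.
>
> **Step 0.** Let $k_0$ be the least $k\le K$ such that $\omega_k$ has the form $(e_i,0)$.
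>
> **Step $t$** $(t=1,\dots,T)$. Let $k_t$ be the least $k\le K$ such that some $j$ with $k_{t-1}<j\le k$ escapes query $t$, and $\mu_{t,k}\ge\eta$.
>
> If at some step no such $k$ exists, that index and all later ones are $+\infty$.

The procedure is only a device of the proof and has no effect on the algorithm. The event $\{k_t=k\}$ is determined by $\eta$, $g$, the first $t$ answers, and $\omega_1,\dots,\omega_k$.

**Proposition 3.3.** *If $k_t<\infty$, then $\operatorname{dist}(x^*,V_t)\ge\rho^{k_t}/N$.*

**Proof.** For $t=0$ we have $\|x^*\|\ge m_{k_0}\ge\rho^{k_0}$. Let $t\ge1$, and let $j\le k_t$ escape query $t$. Since $(x^*,Hx^*)=\xi-(0,g)$,

$$
\operatorname{dist}\big((x^*,Hx^*),\mathcal W_{t,j}\big)\ge\frac{m_j}{\sqrt n}-\sum_{i>j}m_i\ge\frac{\rho^j}{2\sqrt n}.
$$

The space $\mathcal W_{t,j}$ contains $(z,Hz)$ for every $z\in V_t$. Hence the left side is at most $3\kappa\operatorname{dist}(x^*,V_t)$. Finally, $6\kappa\sqrt n\le N$. □

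## 4. Connections between the answers and the active set

Let $\mathcal E$ be the event on which the following conditions hold:

- (a) $(1+2\alpha)\rho^j\le m_j\le(2-2\alpha)\rho^j$ for all $j$;
- (b) all entries of $H-H_0$ have absolute value at most $\delta/n-2\alpha$;
- (c) $H$ is $\beta$-spread;
- (d) $|\mu_{t,j}-\eta|>5N\alpha$ for $1\le t\le T$ and $0\le j\le K$.

The numbers $\mu_{t,j}$ do not depend on $\eta$. Therefore

$$
\mathbb P(\mathcal E^c)\le4n\alpha+2n^2N\alpha+2^{-n}+10n^2N^{13}\alpha\le n^{-3}. \tag{3}
$$

The first proposition of this section says that the undisclosed labels remain almost uniform, even for an observer who is also given a very accurate approximation of $H$.

**Proposition 4.1.** *Let $0\le t\le T$. On the event $\{k_t<\infty\}$ there is a collection $\mathcal I_t$ of random variables that contains $\eta$, $g$, the first $t$ answers, $k_t$, the labels $\omega_1,\dots,\omega_{k_t}$, and a matrix $\hat H_t\in\Lambda_t$. There is also an event $\mathcal G_t\subseteq\{k_t<\infty\}$, determined by $\mathcal I_t$. They have the following properties.*

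(i) *We have $\|H-\hat H_t\|\le\alpha$.*

(ii) *We have $\mathcal E\cap\{k_t<\infty\}\subseteq\mathcal G_t$.*

(iii) *On $\mathcal G_t$, the matrix $\hat H_t$ belongs to $\mathcal B$ and is $\beta/2$-spread.*

(iv) *On $\mathcal G_t$, consider all continuations $(\omega_{k_t+1},\dots,\omega_n)$ that contain one label of each remaining variable. Given $\mathcal I_t$, the probabilities of any two of them have ratio at most $1.1$.*

**Proof.** See Appendix C. □

Call a label *available at position $j$* if its variable does not occur in $\omega_1,\dots,\omega_{j-1}$. Suppose that $\mathcal G_t$ holds and $j>k_t$, and condition on $\mathcal I_t$ and $\omega_1,\dots,\omega_{j-1}$. By point (iv), for every set $\mathcal J$ of available labels,

$$
\mathbb P(\omega_j\in\mathcal J\mid\mathcal I_t,\omega_1,\dots,\omega_{j-1})\ge\frac{|\mathcal J|}{2.2\,n}. \tag{4}
$$

We can now bound the rate at which labels are disclosed.

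**Proposition 4.2.** *We have $\mathbb E\min\{k_T,K\}\le37\,T/\gamma$.*

**Proof.** For $1\le t\le T$ and $1\le j\le K$ define the events

$$
\begin{aligned}
A_{t,j}&=\{k_{t-1}<j,\ \text{and no }i\text{ with }k_{t-1}<i<j\text{ escapes query }t\},\\
B_{t,j}&=\{k_{t-1}<j,\ \mu_{t,j-1}<\eta\}.
\end{aligned}
$$

Since $\mu_{t,j}$ is nondecreasing in $j$, their union is the event $\{k_{t-1}<j\le k_t\}$. Also $\mathbb E\min\{k_0,K\}\le2$. Thus

$$
\mathbb E\min\{k_T,K\}\le2+\sum_{t,j}\mathbb P(A_{t,j})+\sum_{t,j}\mathbb P(B_{t,j}). \tag{5}
$$

*The first sum.* The event $A_{t,j}\cap\mathcal G_{t-1}$ and the space $\mathcal W_{t,j}$ are determined by $\mathcal I_{t-1}$ and $\omega_1,\dots,\omega_{j-1}$. By Proposition 3.1(i),

$$
\dim\mathcal W_{t,j}\le n+p+t+j\le n+p+2K .
$$

The squared distances of the $2n$ labels from this space add up to its codimension, which is at least $\gamma n-2K$. So at least $\gamma n-2K-2$ labels have distance at least $n^{-1/2}$.

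The labels $\omega_1,\dots,\omega_{j-1}$ have distance zero, and at most $K$ other labels are unavailable. This leaves at least $\gamma n-3K-2\ge0.6\gamma n$ available labels with distance at least $n^{-1/2}$. By (4), on $A_{t,j}\cap\mathcal G_{t-1}$ the index $j$ escapes with conditional probability at least $\gamma/4$.

For each $t$, at most one index $j$ both satisfies $A_{t,j}$ and escapes. Together with (3) and Proposition 4.1(ii), this gives

$$
\sum_{t,j}\mathbb P(A_{t,j})\le\frac{4T}{\gamma}+\frac1n. \tag{6}
$$

*The second sum.* The event $B_{t,j}$ involves the $t$-th answer, which is not part of $\mathcal I_{t-1}$. We approximate that answer.

On $\mathcal G_{t-1}$ write $\hat H=\hat H_{t-1}$, and let $\hat z_t$ be the minimizer of query $t$ for the matrix $\hat H$. Proposition 3.1(ii) gives

$$
\|z_t-\hat z_t\|\le2\alpha\operatorname{dist}(z_t,V_{t-1}).
$$

Define $\hat Z_t$, $\hat\Phi_{t,j}$ and $\hat\mu_{t,j}$ with $\hat H,\hat z_t$ in place of $H,z_t$. Then

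$$
\|Z_t-\hat Z_t\|\le4\alpha,\qquad\|\Phi_{t,j}-\hat\Phi_{t,j}\|\le5N\alpha\quad\text{for all }j. \tag{7}
$$

The event

$$
\hat B_{t,j}=\mathcal G_{t-1}\cap\{k_{t-1}<j,\ \hat\mu_{t,j-1}<\eta\}
$$

is determined by $\mathcal I_{t-1}$ and $\omega_1,\dots,\omega_{j-1}$. By (7) and condition (d), it coincides with $B_{t,j}$ on $\mathcal E$.

On $\hat B_{t,j}$ choose, as a function of the same data, a unit vector $a$ with $\|\hat\Phi_{t,j-1}a\|<\eta$. Call the pair $(t,j)$ *useful* if $\hat B_{t,j}$ holds and

$$
|(F_{\hat H}\omega_j)^T\hat Z_ta|\ge\beta/2 .
$$

Since $\hat H$ is $\beta/2$-spread, at least $n/4-K\ge3n/20$ available labels satisfy this inequality. By (4), on $\hat B_{t,j}$ the pair is useful with conditional probability at least $1/15$.

We claim that on $\mathcal E$ there are at most $2T$ useful pairs. Consider

$$
\Psi(t,j)=\det\big(I+\eta^{-2}\Phi_{t,j}^T\Phi_{t,j}\big)=\det\big(I+\eta^{-2}\Phi_{t,j}\Phi_{t,j}^T\big).
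$$

The two expressions show that $\Psi$ is nondecreasing in $j$ and in $t$. Also $1\le\Psi\le(2N/\eta)^{2T}$.

Let $(t,j)$ be useful, and let $\varphi^T$ be the last row of $\Phi_{t,j}$. By (7), we have $\|\Phi_{t,j-1}a\|\le2\eta$ and $|\varphi^Ta|\ge\beta/4$. The Cauchy–Schwarz inequality yields

$$
\frac{\Psi(t,j)}{\Psi(t,j-1)}=1+\varphi^T\big(\eta^2I+\Phi_{t,j-1}^T\Phi_{t,j-1}\big)^{-1}\varphi\ \ge\ \frac{\beta^2}{80\eta^2}\ \ge\ \frac{2N}{\eta}.
$$

On $\mathcal E$ every useful pair satisfies $k_{t-1}<j\le k_t$. The useful pairs can therefore be listed with $j$ strictly increasing and $t$ nondecreasing. The product of their ratios is at most $\Psi(T,K)$, which proves the claim.

By (3), the expected number of useful pairs is at most $2T+1/n$. Hence

$$
\sum_{t,j}\mathbb P(B_{t,j})\le\sum_{t,j}\mathbb P(\hat B_{t,j})+\frac1n\le30T+\frac{16}n. \tag{8}
$$

Substituting (6) and (8) in (5) completes the proof. □

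## 5. The overall lower bound

**Theorem 5.1.** *Let $I\preceq H_0\preceq\kappa I$, $0<\delta\le1/2$, $0\le p<n$ and $\gamma=1-p/n$. Let $T\ge0$ be an integer such that*

$$
T+1\le10^{-4}\gamma^2n .
$$

*Apply to the random problem of Section 2 any randomized algorithm that makes at most $T$ queries of order $p$. Let $\bar x$ and $\bar{\mathcal L}$ be the point and the index set that it returns. Then, with probability at least $4/5$, both of the following hold:*

(i) $\displaystyle\|\bar x-x^*\|>\Big(\frac{\delta}{n\kappa}\Big)^{14000\,(T+1)/\gamma}\,\|x^*\|$;

(ii) *the sets $\bar{\mathcal L}$ and $\mathcal L_0(x^*)$ differ in at least $2n/5$ indices.*

**Proof.** The hypothesis implies Assumption 1 and $T':=T+1\le K$. By conditioning on the seed, we may assume that the algorithm is deterministic and makes exactly $T$ queries. Add a last query that asks for $H\bar x$, so that $\bar x\in V_{T'}$. We apply Sections 3 and 4 with $T'$ in place of $T$.

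Let $L=370\,T'/\gamma$. Then $L\le0.037\gamma n<K$. Proposition 4.2 and Markov's inequality give

$$
\mathbb P(k_{T'}>L)\le1/10 .
$$

Point (i). If $k_{T'}\le L$, Proposition 3.3 gives

$$
\|\bar x-x^*\|\ge N^{-36L-1}\ge N^{-14000\,T'/\gamma},
$$

and $\|x^*\|<1$ by Proposition 2.1.

Point (ii). The set $\bar{\mathcal L}$ is determined by $\mathcal I_{T'}$. On $\mathcal G_{T'}$ at least $0.9n$ variables are undisclosed. Under a uniform continuation, each of them would be active with probability $1/2$, independently of the others. By Hoeffding's inequality and Proposition 4.1(iv), the conditional probability of fewer than $0.4n$ errors is at most $1.1e^{-n/200}$.

The total probability of the excluded events is at most $1/10+n^{-3}+1.1e^{-n/200}<1/5$. □

For $0\le\varepsilon<1$, let $T^*(\varepsilon)$ be the least $T$ for which some randomized algorithm with $T$ queries of order $p$ has the following property. For every $g$, and every symmetric $H$ with $\|H-H_0\|\le\delta$, it achieves $\|\bar x-x^*\|\le\varepsilon\|x^*\|$ with probability at least $1/2$.

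**Corollary 5.2.** *Let $H_0,\kappa,\delta,p,\gamma$ be as in Theorem 5.1. With the convention $\log(1/0)=\infty$,*

$$
\min\left\{\frac{\gamma^2n}{10^4},\ \frac{\gamma\log(1/\varepsilon)}{14000\log(n\kappa/\delta)}\right\}-1\ <\ T^*(\varepsilon)\ \le\ \min\left\{n,\ \left\lceil\frac{\log(1/\varepsilon)}{\log(1/\delta)}\right\rceil\right\}.
$$

*In particular, let $p\le\theta n$ with $\theta<1$ fixed. Then $T^*(0)=\Theta(n)$. If also $\delta\le1/(n\kappa)$, then*

$$
1+T^*(\varepsilon)=\Theta\left(1+\min\left\{n,\ \frac{\log(1/\varepsilon)}{\log(1/\delta)}\right\}\right),
$$

*with constants that depend only on $\theta$.*

**Proof.** If $T+1$ does not exceed the minimum on the left, Theorem 5.1(i) shows that every algorithm with $T$ queries fails with probability at least $4/5$ on the random problem.

For the upper bound, $n$ products determine $H$. Alternatively, let $x^0=0$, and let $x^{k+1}$ solve Problem (1) with Hessian $H_0$ and linear term $g+(H-H_0)x^k$. Each step uses one product with $H$. Since $H_0\succeq I$, the solution of this problem is a nonexpansive function of the linear term. The point $x^*$ is a fixed point, so $\|x^k-x^*\|\le\delta^k\|x^*\|$.

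Finally, $\delta\le1/(n\kappa)$ implies $\log(n\kappa/\delta)\le2\log(1/\delta)$. □

The upper bound uses only products with $H$. In the range where the two bounds match, exact Newton systems and large inequality constrained subproblems therefore save at most a constant factor in the worst case.

**Remark 1.** Adding the inactive bounds $x_i\le1$ turns the random problem into an instance of the problem treated in [7]. It satisfies linear independence of the active constraints, the strong second order sufficient condition, and strict complementarity. For $H_0=I$ and $\delta=1/2$, its Hessian has condition number at most $3$. Suppose that the method of [7] solves its linear systems exactly and uses the negative gradient of the merit function as its alternative direction. Then each iteration uses a bounded number of queries of order zero. The method can thus need $\Omega(n)$ iterations before its estimate of the active set is correct, whatever the values of its parameters.

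**Remark 2.** Let $H_0=2I-\frac1n\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Then all matrices in $\mathcal B$ have negative off-diagonal entries. For such Hessians, Chandrasekaran's method [5] terminates after at most $n$ linear systems. Theorem 5.1 shows that this count is optimal up to a constant factor, among randomized methods as well.

## 6. Conclusions

For strictly convex quadratic programs with $n$ bounds, the randomized complexity of exact solution and of active set identification is $\Theta(n)$ subproblems. This remains true when every subproblem retains a fixed fraction, smaller than one, of the bounds. It also remains true when the Hessian is known in advance to any prescribed positive tolerance.

The result counts subproblems in exact real arithmetic and is not a bound on running time. Definition 1 does not count as single queries the systems in which $H$ appears twice, or systems with indefinite shifts. The nonzero components of the hard solutions and multipliers decrease geometrically, so the theorem gives no information when $1/\varepsilon$ is polynomial in $n$. In particular, it does not decide whether the factor $\sqrt n$ in the iteration bound of interior point methods [14] is optimal for randomized algorithms at that accuracy.

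## Appendix

### A. Proof of Proposition 2.2

Let $r=\lfloor n/4\rfloor$. If $H$ is not $\beta$-spread, there are a unit vector $z$ and a set $J$ of $r$ indices such that $|z_i|<\beta$ and $|(Hz)_i|<\beta$ for all $i\notin J$. Let $G$ be the submatrix of $H$ with rows outside $J$ and columns in $J$. Then

$$
\|z_J\|\ge1/2,\qquad\|Gz_J\|\le(1+\|H\|)\beta\sqrt n\le N\beta/2 .
$$

Fix a $\beta$-net of the unit sphere of $\mathbb R^r$ with at most $(3/\beta)^r$ points. Some point $y$ of the net satisfies $\|Gy\|\le2N\beta$.

Now fix $J$ and $y$. The components of $Gy$ are independent, and there are at least $3r$ of them. Some component of $y$ has absolute value at least $n^{-1/2}$, so each component of $Gy$ has density at most $n^{3/2}/(2\delta)$. It therefore lies in $[-2N\beta,2N\beta]$ with probability at most $2\beta N^{5/2}$. A union bound over $J$ and $y$ gives failure probability at most

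$$
2^n\Big[\frac3\beta\,\big(2\beta N^{5/2}\big)^3\Big]^r=2^n\big(24N^{-5/2}\big)^r\le2^{-n}.\qquad\square
$$

### B. Proof of Proposition 3.2

Spaces of symmetric matrices carry the Frobenius inner product, and their affine subspaces carry the induced Lebesgue measure. We first record a consequence of the coarea formula [9].

**Lemma B.1.** *Let $\Omega$ be an open set of symmetric $d\times d$ matrices, and let $y:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Suppose that for each $X\in\Omega$ the equation $w=Xy(w)$ has a unique solution $w(X)$. Suppose also that $w(\cdot)$ is locally Lipschitz and that $y(w(X))\ne0$. Then, for every Borel function $f\ge0$,*

$$
\int_\Omega f\,dX=c_d\int\frac{dw}{\|y(w)\|^d}\int_{\{X\in\Omega:\ Xy(w)=w\}}f(X)\,\big|\det\big(I-Xy'(w)\big)\big|\,dX ,
$$

*where $c_d>0$ depends only on $d$, and the outer integral is over the range of $w(\cdot)$.*

**Proof.** Let $w(\cdot)$ be differentiable at $X$, and write $y=y(w(X))$. Taking difference quotients in $w=Xy(w)$ shows that $\|Yy\|$ is bounded by a constant times $\|w'(X)Y\|$, for all symmetric $Y$. The map $Y\mapsto Yy$ has rank $d$, so $w'(X)$ has rank $d$.

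By the coarea formula, preimages of null sets under $w(\cdot)$ are null. Hence $y(\cdot)$ is differentiable at $w(X)$ for almost every $X$, and there

$$
\big(I-Xy'(w)\big)\,w'(X)Y=Yy .
$$

The composition of $Y\mapsto Yy$ with its adjoint is $\frac12(\|y\|^2I+yy^T)$, which has determinant $2^{1-d}\|y\|^{2d}$. Thus the coarea Jacobian of $w(\cdot)$ is

$$
\frac{2^{(1-d)/2}\,\|y\|^d}{|\det(I-Xy'(w))|}.
$$

Apply the coarea formula to $f$ divided by this Jacobian. □

We prove Proposition 3.2 by induction. The case $t=0$ is Proposition 2.1(ii), with $\Theta_0=1$.

Fix $g$ and the first $t$ answers, and let $\psi$ be the next query. Choose $\bar H\in\Lambda_t\cap\mathcal B$. Let $d=n-t$, and let the columns of $Q$ be an orthonormal basis of $V_t^\perp$. The elements of $\Lambda_t$ are the matrices

$$
H=\bar H+QXQ^T,\qquad X\text{ symmetric of order }d. \tag{9}
$$

Let $\Omega$ be the set of $X$ for which $H$ is positive definite. Define the Lipschitz maps

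$$
\zeta(w)=\arg\min_z\big\{\tfrac12z^T\bar Hz+(Qw)^Tz+\psi(z)\big\},\qquad y(w)=Q^T\zeta(w).
$$

Let $z(H)$ be the minimizer of the query for $H$. Comparing optimality conditions shows that $w=Xy(w)$ holds exactly when $w=XQ^Tz(H)$. In that case the answer is

$$
\big(\zeta(w),\ \bar H\zeta(w)+Qw\big).
$$

So $w$ and the answer determine each other, and the equation $Xy(w)=w$ describes $\Lambda_{t+1}$.

By Proposition 3.1(ii), $w(X)$ is locally Lipschitz. Also $y(w(X))\ne0$, because $z(H)\notin V_t$. Lemma B.1 now shows that conditioning on the answer multiplies the density by $|\det(I-Xy'(w))|$, up to a factor that is constant on $\Lambda_{t+1}$. We therefore set

$$
\Theta_{t+1}(H)=\Theta_t(H)\,\big|\det\big(I-Xy'(w)\big)\big| .
$$

It remains to control the new factor. Let $H\in\mathcal B$ be of the form (9). Let $\Delta\zeta$ and $\Delta y$ be the increments caused by an increment $\Delta w$. Monotonicity of $\partial\psi$ gives $\Delta\zeta^T(\bar H\Delta\zeta+Q\Delta w)\le0$, that is,

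$$
\Delta\zeta^TH\Delta\zeta\le-\Delta y^T(\Delta w-X\Delta y).
$$

Since $H\succeq\frac12I$, we obtain $\|\Delta y\|\le2\|\Delta w-X\Delta y\|$. In the limit, $\|y'v\|\le2\|(I-Xy')v\|$ for every $v$, where $y'=y'(w)$. Thus $I-Xy'$ is nonsingular and $\|y'(I-Xy')^{-1}\|\le2$.

The derivative of $\log|\det(I-Xy')|$ with respect to $X$, in a direction $Y$, is $-\operatorname{tr}\big(Yy'(I-Xy')^{-1}\big)$. Its absolute value is at most $2n\|Y\|$. Since $\Lambda_{t+1}\cap\mathcal B$ is convex, the induction is complete. □

### C. Proof of Proposition 4.1

Condition on $\eta$, $g$, the first $t$ answers, $k_t=k<\infty$, and $\omega_1,\dots,\omega_k$. The resulting law of $H$ is that of Proposition 3.2, restricted to the matrices whose first $k$ labels are the given ones.

Write $V=V_t$, $Z=Z_t$ and $\Phi=\Phi_{t,k}$, and use the representation (9). Split $m=(m',m'')$ with $m'\in\mathbb R^k$, and put

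$$
\tau=\sum_{j>k}m_j\omega_j,\qquad\text{so that}\qquad\|\tau\|\le3\rho^{k+1}.
$$

The map $Z^TF_H$ is the same for all $H\in\Lambda_t$, and (2) gives

$$
\Phi^Tm'+Z^TF_H\tau=Z^Tg .
$$

When $t=0$, all terms that contain $Z$ or $\Phi$ are absent.

*Step 1. Definition of $\hat H_t$.* We remove $\tau$ from the solution without changing $g$ or the answers. Put

$$
\hat m=m'+\Phi(\Phi^T\Phi)^{-1}Z^TF_H\tau,\qquad\hat\xi=(\hat x,\hat s)=\sum_{j\le k}\hat m_j\omega_j . \tag{10}
$$

Then $Z^TF_H\hat\xi=\Phi^T\hat m=Z^Tg$. Since $\mu_{t,k}\ge N^{-12}$,

$$
\|\hat\xi-\xi\|\le(1+N^{13})\|\tau\|\le6N^{-23}\rho^k .
$$

By Proposition 3.3, the number $\nu=\operatorname{dist}(\hat x,V)$ is at least $\rho^k/(2N)$. Consequently

$$
\|\hat\xi-\xi\|\le\min\Big\{\alpha\rho^k,\ \frac{\alpha\nu}{4N}\Big\}. \tag{11}
$$

Let $\nu u$ be the projection of $\hat x$ on $V^\perp$, so that $\|u\|=1$. Let $\mathcal N=(V+\mathbb Ru)^\perp$. For $b\in V^\perp$ define

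$$
S(b)=bu^T+ub^T .
$$

These are exactly the symmetric matrices that annihilate $V$ and whose quadratic form vanishes on $\mathcal N$.

We have $S(b)\hat x=\nu(I+uu^T)b$, and $F_H(\hat\xi-\xi)\in V^\perp$. So there is a unique $b\in V^\perp$ such that $S(b)\hat x=F_H(\hat\xi-\xi)$. Set $\hat H=\hat H_t=H+S(b)$. Then

$$
\hat H\in\Lambda_t,\qquad F_{\hat H}\hat\xi=g,\qquad\|\hat H-H\|\le\frac{2N\|\hat\xi-\xi\|}{\nu}\le\alpha .
$$

Let $Y$ be the restriction to $\mathcal N$ of the quadratic form of $H$. The matrix $\hat H$ is the only element of $\Lambda_t$ that has restriction $Y$ and satisfies $\hat H\hat x=\hat s-g$. It is therefore a function of $(\hat m,Y)$.

Let $\mathcal I_t$ consist of the conditioning data together with $\hat m$, $Y$ and $\hat H$. Let $\mathcal G_t$ be the event on which $k_t<\infty$ and:

- $(1+\alpha)\rho^j\le\hat m_j\le(2-\alpha)\rho^j$ for $j\le k$;
- all entries of $\hat H-H_0$ have absolute value at most $\delta/n-\alpha$;
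- $\hat H$ is $\beta/2$-spread.

Points (i)–(iii) follow from (11) and from $\|\hat H-H\|\le\alpha$.

*Step 2. The law in the new coordinates.* Fix a continuation of the labels, and put $\bar M=M_\omega(\bar H)$. Define

$$
m(w)=\bar M^{-1}(g+Qw),\qquad y(w)=Q^Tx(w),
$$

where $x(w)$ is the first half of $\sum_jm_j(w)\omega_j$. The equation $M_\omega(H)m=g$ is equivalent to $m=m(w)$ with $w=Xy(w)$. Sylvester's determinant identity gives

$$
\det(I-Xy')=\frac{\det M_\omega(H)}{\det\bar M}.
$$

Apply Lemma B.1 on the open set where $H$ is positive definite and $y(w(X))\ne0$. By Proposition 3.3, this set contains all matrices compatible with the conditioning and with the continuation. The factor $|\det M_\omega(H)|$ cancels the one in Proposition 3.2. We obtain a density proportional to

$$
\frac{\Theta_t(H)}{|\det\bar M|\,\|y\|^d}, \tag{12}
$$

with respect to $dw$ times Lebesgue measure on $\{X:Xy=w\}$. It is supported on the set where

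$$
H\in\mathcal B,\qquad m_j\in[\rho^j,2\rho^j]\quad\text{for all }j. \tag{13}
$$

The constant of proportionality does not depend on the continuation. We now make two changes of variables.

First, let the columns of $U$ be an orthonormal basis of $\ker\Phi^T$. The linear maps

$$
m\mapsto(Z^T\bar Mm,\ Q^T\bar Mm),\qquad m\mapsto(Z^T\bar Mm,\ U^Tm',\ m'')
$$

have determinants of absolute value $|\det\bar M|$ and $\det(\Phi^T\Phi)^{1/2}$, respectively. They share their first block. So, on the affine set $Z^T\bar Mm=Z^Tg$,

$$
\frac{dw}{|\det\bar M|}=\frac{d(U^Tm')\,dm''}{\det(\Phi^T\Phi)^{1/2}} .
$$

The last denominator does not depend on the continuation. Moreover $U^Tm'=U^T\hat m$, and this vector parametrizes the affine set $\Phi^T\hat m=Z^Tg$ isometrically.

Second, we parametrize $\{X:Xy=w\}$ by $Y$. The direction space of this affine set consists of the symmetric operators on $y^\perp$. The orthogonal projection from $y^\perp$ onto $(Q^Tu)^\perp$ has determinant of absolute value $|u^Tx|/\|y\|$, where $x=x(w)$. By (11), this number is nonzero on the support. In dimension $d-1$, congruence by a map $R$ acts on symmetric operators with determinant $(\det R)^d$. So Lebesgue measure on the affine set equals $(\|y\|/|u^Tx|)^d\,dY$.

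Substituting in (12), we find that the continuation, $m''$, $\hat m$ and $Y$ have a joint density proportional to

$$
\frac{\Theta_t(H)}{|u^Tx|^d}\quad\text{on the set (13)}. \tag{14}
$$

The reference measure is counting measure for the continuation and Lebesgue measure for the other variables.

*Step 3. Proof of point (iv).* Fix a value of $(\hat m,Y)$ that occurs on $\mathcal G_t$; in particular $\nu\ge\rho^k/(2N)$. Take any continuation, and any $m''$ with $m_j\in[\rho^j,2\rho^j]$ for $j>k$. We show that the corresponding $m'$ and $H$ satisfy (13), and that (14) is almost constant.

The vector $m'$ is recovered from (10). Estimate (11) holds again, since it uses only the bounds on $\|\tau\|$ and $\nu$. By the definition of $\mathcal G_t$, we get $m_j\in[\rho^j,2\rho^j]$ for $j\le k$.

The matrix is $H=\hat H-S(b)$, where the condition $F_H\xi=g$ reads

$$
S(b)x=F_{\hat H}(\hat\xi-\xi)\in V^\perp .
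$$

For every $b\in V^\perp$, (11) gives

$$
\|S(b)x\|\ge\big(\nu-2\|x-\hat x\|\big)\|b\|\ge\frac\nu2\|b\| .
$$

So the equation has a unique solution $b$, and

$$
\|H-\hat H\|\le\frac{4N\|\hat\xi-\xi\|}{\nu}\le\alpha .
$$

Hence $H\in\mathcal B$, and (13) holds.

Finally, $|u^Tx-\nu|\le\alpha\nu$. By Proposition 3.2, any two values of (14) with the same $(\hat m,Y)$ have ratio at most

$$
e^{4n^2\alpha}\Big(\frac{1+\alpha}{1-\alpha}\Big)^n\le1.1 .
$$

The range of $m''$ is the same for all continuations. Integrating over it proves point (iv). □

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, pp. 140–178, 2018.

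[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Conference on Learning Theory*, 2020.

[5] R. Chandrasekaran, "A special case of the complementary pivot problem," *Opsearch*, vol. 7, pp. 263–268, 1970.

[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[7] G. Di Pillo, G. Liuzzi, and S. Lucidi, "An exact penalty-Lagrangian approach for large-scale nonlinear programming," Report R. 10-03, IASI-CNR, Rome, 2010.

[8] J.-P. Dussault, M. Frappier, and J. C. Gilbert, "A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem," *EURO Journal on Computational Optimization*, vol. 7, pp. 359–380, 2019.

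[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[10] F. Facchinei, A. Fischer, and C. Kanzow, "On the accurate identification of active constraints," *SIAM Journal on Optimization*, vol. 9, pp. 14–32, 1998.

[11] F. Facchinei and S. Lucidi, "Quadratically and superlinearly convergent algorithms for the solution of inequality constrained minimization problems," *Journal of Optimization Theory and Applications*, vol. 85, pp. 265–289, 1995.

[12] Y. Fathi, "Computational complexity of LCPs associated with positive definite symmetric matrices," *Mathematical Programming*, vol. 17, pp. 335–344, 1979.

[13] M. Hintermüller, K. Ito, and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method," *SIAM Journal on Optimization*, vol. 13, pp. 865–888, 2002.

[14] R. D. C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Mathematical Programming*, vol. 44, pp. 43–66, 1989.

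[15] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[16] J. B. Rosen and S. Suzuki, "Construction of nonlinear programming test problems," *Communications of the ACM*, vol. 8, p. 113, 1965.

[17] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[18] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research*, vol. 62, pp. 233–252, 1996.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
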